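# On Convergence of Cyclic Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential updating is a standard remedy for the divergence of message passing on measurement matrices of non-zero mean. We ask whether the order of the updates has to be random, and answer for relaxed belief propagation with a Gaussian prior on iid $\pm1$ matrices of mean $m\neq0$. Without noise and at sampling rate $\alpha<1$, a fixed order converges if $m^2<1-\alpha$ and diverges exponentially if $m^2>1-\alpha$. Even below this threshold its relaxation time is at least of order $N^2$ sweeps, whereas that of the random order is bounded. The results hold at fixed large size $N$, for all iterations.

## I. Introduction

Approximate message passing (AMP) [1] is well understood for iid matrices of zero mean [2]. Caltagirone, Krzakala and Zdeborová [3] considered entries of variance $1/N$ and mean $\gamma/N$, and found an instability at a critical $\gamma$ of order one. They also observed numerically that relaxed belief propagation (r-BP) [4] escapes it when randomly chosen variables are updated one at a time. The swept AMP of [5] builds on this observation, and was reported to work up to $\gamma\approx140$ at $N=10^4$.

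This remedy changes two things: the update becomes sequential, and it becomes random. The goal of this paper is to separate them. What happens if the variables are simply visited in the order $1,\dots,N$, again and again? We study this question for $\gamma$ of order $\sqrt N$, the regime of any matrix whose entries are drawn from a fixed law of non-zero mean.

Existing results do not decide it. The mean-field analysis of [6] concerns random updates. Walk-summability [7] guarantees convergence of Gaussian BP for all orders at once, and so cannot distinguish between them. The results of [8] and [9] concern parallel updates, with zero mean and with damping respectively.

The closest results come from optimization. Cyclic coordinate descent can be $N^2$ times slower than its random version on a matrix with constant off-diagonal entries [10], [11], although it converges. The slow modes found below are relatives of those in that example. Cyclic multi-block ADMM can diverge, as shown by explicit examples [12] and by simulations [13]. We know of no earlier sharp divergence threshold for cyclic message passing on an iid ensemble.

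We take an $M\times N$ matrix with $\alpha=M/N\in(0,1)$ fixed and
$$F_{\mu i}=\sqrt{\theta/N}+\sqrt{\delta}\,W_{\mu i},\qquad 0<\theta<1,\quad\delta=1-\theta .\tag{1}$$
The variables $\sqrt N W_{\mu i}$ are iid with zero mean and unit variance. Their law is fixed, and is either bounded or Gaussian. Our main example is the *binary* ensemble $F_{\mu i}=\pm1/\sqrt N$ with mean $m/\sqrt N$, for which $\theta=m^2$. The measurements $y$ carry Gaussian noise of variance $\Delta\ge0$. The prior is $\mathcal N(0,1)$, the case $\rho=1$ of [3].

## II. The sequential algorithm

For this prior, r-BP reads
$$A_{\mu\to i}=\frac{F_{\mu i}^2}{\Delta+\sum_{j\ne i}F_{\mu j}^2v_{j\to\mu}},\qquad B_{\mu\to i}=\frac{F_{\mu i}\big(y_\mu-\sum_{j\ne i}F_{\mu j}a_{j\to\mu}\big)}{\Delta+\sum_{j\neq i}F_{\mu j}^2v_{j\to\mu}},$$
$$v_{i\to\mu}=\Big(1+\sum_{\nu\ne\mu}A_{\nu\to i}\Big)^{-1},\qquad a_{i\to\mu}=v_{i\to\mu}\sum_{\nu\neq\mu}B_{\nu\to i}.$$
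Updating $i$ means recomputing these messages for all $\mu$. The variances do not depend on $y$. In the binary ensemble they have a uniform positive fixed point $v_N$, at which we initialize them. It tends to the positive solution $v(\Delta)$ of
$$\frac1v=1+\frac{\alpha}{\Delta+v}.\tag{2}$$
The function $v$ is increasing, and $v(0)=1-\alpha$. Set
$$b=\frac{v_N}{\Delta+(1-1/N)v_N},\qquad \epsilon=\frac bN,\qquad b_1=(N-1)\epsilon\le1,\qquad\kappa=\alpha b.$$
Let $F_i$ be the $i$th column of $F$ and $x_i=(F_{\mu i}a_{i\to\mu})_\mu$. The update of $i$ is then exactly
$$z_i=y-\sum_{j\neq i}x_j,\qquad h_i=bF_i^Tz_i,\qquad x_i\leftarrow X_iz_i=F_ih_i-\epsilon z_i,\tag{3}$$
where $X_i=bF_iF_i^T-\epsilon I$. The estimate of the signal is proportional to $h$, and at a fixed point it equals the posterior mean [14].

For the other ensembles (1) we take (3) as the definition of the algorithm. This is the usual simplification in which $F_{\mu i}^2$ is replaced by its average.

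A sweep through $1,\dots,N$ is an affine map of $x=(x_1,\dots,x_N)$. Let $\mathcal T$ be its linear part and $r$ the spectral radius of $\mathcal T$. Define
$$\Lambda(\Delta)=\frac\alpha\delta\left(\frac{v(\Delta)}{\Delta/\delta+v(\Delta/\delta)}\right)^2\le\Lambda(0)=\frac{\alpha}{1-\theta}.\tag{4}$$

**Theorem 1.** *Fix $\alpha,\theta,\Delta$. There are $c,C>0$ such that the following hold with probability tending to one (w.h.p.).*

- *In all cases $r\ge1-C/N^2$.*
- *For $\theta<1-\alpha$ one has $r<1$. The algorithm converges for every $y$ and every initial $x$.*
- *For $\Lambda(\Delta)>1$ one has $r\ge1+c$. Started from $x=0$, the estimates after $t$ sweeps satisfy $\limsup_t\|h^t\|^{1/t}\ge1+c$ for almost every $y$.*

Without noise the threshold is therefore
$$\theta_c=1-\alpha.$$
Each $\theta>\theta_c$ also gives divergence at all sufficiently small noise levels. For example, at $\alpha=1/2$ and $\Delta=0$ the cyclic algorithm diverges on binary matrices with 86% positive entries.

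Below, $c$ and $C$ are positive constants independent of $N$. The proof of convergence will let $b$ vary in $(0,N/(N-1)]$.

## III. Slow modes with non-zero mean matrices

*a) The eigenvalue equation.* Let $T$ be the $N\times N$ matrix with ones strictly below the diagonal and zeros elsewhere. Put
$$X=\mathrm{diag}(X_n),\qquad\mathbb U=T^T\otimes I_M,\qquad H=X^{-1}+\mathbb U+\mathbb U^T,$$
so that $\mathcal T=-(H-\mathbb U)^{-1}\mathbb U$. Suppose $\mathcal Tx=\zeta x$ with $\zeta\neq0$, and write $w=1-1/\zeta$. Then $Hx=w\mathbb Ux$. Equivalently,
$$x_n=X_nz_n,\qquad z=-(K\otimes I)x,\qquad K=T+\zeta^{-1}T^T.\tag{5}$$
As before $h_n=bF_n^Tz_n$, and we set $Z=\sum_nx_n$. Adding $x^*\mathbb Ux=x^*Hx/w$ to its conjugate gives
$$b\,(|\zeta|^2-1)\,x^*Hx=|\zeta-1|^2\Big(\frac{b^2}{N}\sum_n\|z_n\|^2-\|h\|^2\Big).\tag{6}$$
This is the classical identity behind the convergence of Gauss–Seidel [15]. Here the reaction term $-\epsilon z_i$ in (3) allows the right side to be positive.

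Let $e=\mathbf 1_M/\sqrt M$ and let $P$ be the projector on $e^\perp$. Define
$$G=PF=\sqrt\delta\,PW,\qquad D=\mathrm{diag}(e^TF_n),\qquad d=\sqrt{\alpha\theta}.$$
Splitting $z_n=s_ne+u_n$ with $u_n\perp e$, we have
$$h=b(Ds+\xi),\qquad\xi_n=G_n^Tu_n.\tag{7}$$

*b) Random matrix estimates.* We use the following case of [16, Thm. 2.5] and [17, Thm. 2.1], in the arXiv numbering. Let $\mathbb X=A_0+\sum_jg_jA_j$, where the $A_j$ are deterministic Hermitian matrices of size at most $N^3$ and the $g_j$ are iid copies of $\sqrt NW_{11}$. Suppose that, for all real $t_j$,
$$\Big\|\sum_{j\ge1}A_j^2\Big\|\le C\log N,\qquad\Big\|\sum_{j\geq1}t_jA_j\Big\|_F^2\le\frac{C\log N}N\sum_jt_j^2.\tag{8}$$
Then, outside an event of probability smaller than any power of $1/N$, the spectrum of $\mathbb X$ lies within $N^{-1/7}$ of each of the following sets:

- the spectrum of the same model with Gaussian $g_j$;
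- the spectrum of $\mathbb X_{\rm free}$, in which the $g_j$ are replaced by free standard semicircular variables.

Let $\mathcal V_\tau$ be the span of the Fourier vectors $(e^{2\pi ijn/N})_n$ with $|j|\le\tau N$. Let $\varrho$ be the limiting Marchenko–Pastur law of $G^TG$, which has mass $1-\alpha$ at zero. The symbol $\circ$ denotes the entrywise product.

**Lemma 1.** *The following hold w.h.p.*

1. *On $e^\perp$ one has $c\preceq GG^T\preceq C$. Both $\|D-d\|$ and $\max_n|\|G_n\|^2-\alpha\delta|$ are at most $N^{-1/3}$.*
2. *$\|T\circ G^TG\|\le C$.*
3. *Given a continuous $f$ and $\eta>0$, for small enough $\tau$ all unit $\varphi\in\mathcal V_\tau$ satisfy $|\varphi^*f(G^TG)\varphi-\int f\,d\varrho|\le\eta$.*
4. *$FF^T\succeq c$. For small $\tau$, all $\varphi\in\mathcal V_\tau$ orthogonal to $\mathbf 1$ satisfy $\mathrm{dist}(D\varphi,\mathrm{ran}\,F^T)\ge c\|\varphi\|$.*

*Proof.* Item 1 follows from the Bai–Yin law [18] and Bernstein's inequality.

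For item 2, split $T\circ W^TW$ dyadically. Scale $2^j$ is a direct sum of blocks $W_I^TW_{I'}$, where $I,I'$ are adjacent intervals of length at most $2^j$. Each is an off-diagonal block of $W_{I\cup I'}^TW_{I\cup I'}-\alpha$. The covariance bound [19, Thm. 4.6.1] and a union bound show that all have norm at most $C\sqrt{(2^j+\log N)/N}$. The sum over $j$ is bounded. Inserting $P$ changes the norm by at most $\|W^Te\|^2$.

For Gaussian entries $G^TG$ is orthogonally invariant. Item 3 then fails for a given real $\varphi$ with conditional probability at most $e^{-c(f,\eta)N}$, given a typical spectrum. A net of $\mathcal V_\tau$ with $e^{C\tau N}$ points concludes.

For bounded entries it suffices to treat $f(x)=t/(t+x)$ with $t>0$, since these functions span a dense subspace of $C[0,C]$. Let $\Pi_\tau$ project on $\mathcal V_\tau$. A number $\lambda\in[t/(t+C),1]$ is an eigenvalue of $\Pi_\tau f(G^TG)\Pi_\tau$ exactly when
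$$\begin{pmatrix}I-\Pi_\tau/\lambda&G^T\\G&-tI\end{pmatrix}$$
is singular. If $\lambda$ stays away from $\int f\,d\varrho$, the Gaussian case and Woodbury's formula bound the inverse of the Gaussian version of this matrix. The comparison following (8), applied on a finite net of $\lambda$, transfers the bound.

Finally, let $\Pi$ project on $\ker G$. Items 1 and 3 give $\|\Pi D\varphi\|\ge c\|\varphi\|$ on $\mathcal V_\tau$. Since $F^T(se+u)=sD\mathbf 1+G^Tu$ for $u\perp e$,
$$\|D\varphi-F^T(se+u)\|\ge c\|\varphi-s\mathbf 1\|.$$
This proves the distance bound. With $\varphi=0$ it controls $\sqrt N|s|$, and hence $\|G^Tu\|$, by $\|F^T(se+u)\|$. Thus $FF^T\succeq c$. ∎

*c) Eigenvalues near one.* We now evaluate both sides of (6) for small $w$. To each $b$ we associate $\Delta_b=(1-b)_+(1-\kappa)/b$. Then $v(\Delta_b)=1-\kappa+O(1/N)$, and $\Delta_b\to\Delta$ for the value of $b$ used by the algorithm.

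**Lemma 2.** *Given $b_0,\eta>0$ there is $w_0>0$ such that, w.h.p., for all $b\ge b_0$, every eigenvector with $|w|\le w_0$ has $h\neq0$, $Z\ne0$ and*
$$|\zeta|^2-1=c_x\,|\zeta-1|^2\,\big(\Lambda(\Delta_b)-1+\eta_x\big),\tag{9}$$
*where $|\eta_x|\le\eta$ and $c\le c_x\le C$.*

*Proof.* Normalize $\|h\|+\max_n\|u_n\|=1$, which is possible by (7). Put $\omega=|w|+N^{-1/3}$ and $Y=PZ=Gh-\epsilon\sum_nu_n$. Equation (5) says that $z_n=x_n-Z+w\sum_{l>n}x_l$. Its projection on $e^\perp$ is
$$(1+\epsilon)u_n=G_nh_n-Y+w\sum_{l>n}(G_lh_l-\epsilon u_l).\tag{10}$$
Averaging over $n$, and multiplying by $G_n^T$, give respectively
$$(1-b)Y=Gh+O(\omega),\qquad\xi=\alpha\delta h-G^TY+O(\omega),\tag{11}$$
with errors in Euclidean norm. The second estimate uses Lemma 1.2 and $\epsilon\sum_l\|G^Tu_l\|\le C$. By (7), $\|s\|\le C$.

Along $e$, put $\tilde x=(e^Tx_n)_n=Dh-\epsilon s$ and $f=s-\tilde x$. Then
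$$f_n=-e^TZ+w\sum_{l>n}\tilde x_l.$$
In particular $|e^TZ|=|f_N|\le C$. The vector of cyclic differences $f_n-f_{n+1}$ therefore has norm $O(|w|)$. By Parseval's identity, $f$ is within $C|w|/\tau$ of $\mathcal V_\tau$. Substituting $s=\tilde x+f$ in (7) and using $d^2+\alpha\delta=\alpha$, we obtain
$$(1-\kappa)h+bG^TY=\varphi+O(\omega/\tau),\qquad\varphi\in\mathcal V_\tau.$$
Together with (11), this gives, up to errors $O(\omega/\tau)$,
$$bY=(\Delta_b+GG^T)^{-1}G\varphi,\qquad(1-\kappa)h=\varphi-G^T(\Delta_b+GG^T)^{-1}G\varphi.$$
By (10) and the normalization, $\|\varphi\|\asymp1$ when $\omega/\tau$ is small.

We choose $\tau$ small and then $w_0$ small. By Lemma 1.3, the ratios $b^2\|Y\|^2/\|\varphi\|^2$ and $(1-\kappa)^2\|h\|^2/\|\varphi\|^2$ are then arbitrarily close to
$$I_1=\int_{x>0}\frac{x\,d\varrho}{(\Delta_b+x)^2},\qquad I_2=1-\alpha+\int_{x>0}\frac{\Delta_b^2\,d\varrho}{(\Delta_b+x)^2}.$$
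This is uniform in $b\geq b_0$, because the functions involved are equicontinuous on $\{0\}\cup[c,C]$. Hence $\|Y\|\asymp\|h\|\asymp1$.

The Marchenko–Pastur equation states that $\bar v=\int\Delta/(\Delta+x)\,d\varrho$ equals $v(\Delta/\delta)$. At $\Delta=\Delta_b$ we have $I_1=\partial_\Delta\bar v$ and $I_2=\bar v-\Delta I_1$. Differentiating (2) gives $I_1/I_2=\alpha\delta/(\Delta+\delta\bar v)^2$, which extends to $\Delta=0$ by continuity. So $b^2\|Y\|^2/\|h\|^2$ is arbitrarily close to $\Lambda(\Delta_b)$.

Finally, (10) gives $N^{-1}\sum_n\|z_n\|^2=\|Y\|^2+O(\omega)$. Therefore
$$\begin{aligned}x^*Hx&=\sum_nz_n^*X_nz_n+\|Z\|^2-\sum_n\|x_n\|^2\\&=\frac{1-\kappa}b\|h\|^2+(1-b)\|Y\|^2+|e^TZ|^2+O(\omega),\end{aligned}$$
which lies between two positive constants. Now (9) follows from (6). ∎

## IV. Instability of the cyclic update

Lemma 2 tells us on which side of the unit circle an eigenvalue near one lies. It remains to show that such eigenvalues exist.

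Let $\mathbb J=\mathbf 1_N\otimes I_M$ and $\tilde X=(X^{-1}-I)^{-1}$, so that $H=\tilde X^{-1}+\mathbb J\mathbb J^T$. Explicitly,
$$\tilde X_n=\ell_nF_nF_n^T-\frac{\epsilon}{1+\epsilon}I,\qquad\ell_n=\frac b{(1+\epsilon)(1+\epsilon-b\|F_n\|^2)}\asymp b.$$
With $L=\mathrm{diag}(\ell_n)$, Woodbury's formula gives
$$H^{-1}=\tilde X-\tilde X\mathbb J\,\Omega^{-1}\mathbb J^T\tilde X,\qquad\Omega=\frac{1-b_1}{1+\epsilon}I+FLF^T\succ0.\tag{12}$$
In particular, w.h.p. $\zeta=1$ is not an eigenvalue for any $b$. In the rest of this section $b$ has the value used by the algorithm.

**Lemma 3.** *W.h.p. there is an eigenvalue with $|w|\le C/N$. For each $w_0>0$ there is $w_1>0$ such that, w.h.p., there is also one with $w_1\le|w|\le w_0$.*

*Proof.* The numbers $1/w$ are eigenvalues of $H^{-1}\mathbb U$. We show that this matrix is similar to a large anti-Hermitian matrix plus a small remainder.

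We use the norm $\|x\|_+^2=x^*H_+x$, where $H_+=|\tilde X|^{-1}+\mathbb J\mathbb J^T\succeq c$. We first claim that
$$\|H_+^{1/2}H^{-1}H_+^{1/2}\|\le C.\tag{13}$$
Write $H_+=QQ^T$ with $Q=(|\tilde X|^{-1/2},\mathbb J)$, and put $B=|\tilde X|^{-1/2}\tilde X\mathbb J$. By (12), the blocks of $Q^TH^{-1}Q$ are
$$\mathrm{sgn}\,\tilde X-B\Omega^{-1}B^T,\qquad B\Omega^{-1},\qquad I-\Omega^{-1}.$$
They are bounded because $I+B^TB=I+\sum_n|\tilde X_n|\preceq C\Omega$ by Lemma 1.4. This proves (13).

Let $A=T-T^T$ and $a_n=2n/N$. The matrix $A^\circ=A-a\mathbf 1^T+\mathbf 1a^T$ is circulant. It vanishes on $\mathbf 1$, and its other eigenvalues are $i\cot(\pi j/N)$. Fix $\tau\le1/4$ as in Lemma 1.4. Let the columns of $J$ be the vectors $\varphi_j\otimes e$, where $\varphi_j$ are the unit Fourier vectors with $0<|j|\le\tau N$. Then
$$\mathbb U=J\Theta J^*+\mathcal E,$$
where $\Theta$ is diagonal and imaginary, with $|\Theta_{jj}|=\frac12|\cot(\pi j/N)|$, and
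$$2\mathcal E=\mathbb J\mathbb J^T-I-A\otimes P-(a\mathbf 1^T-\mathbf 1a^T)\otimes ee^T-A^\circ(I-\Pi_\tau)\otimes ee^T.$$

Multiply each of these five terms by $H_+^{-1/2}$ on both sides. Using $H_+^{-1}\preceq|\tilde X|$ and $\|H_+^{-1/2}\mathbb J\|\le1$, each has squared Frobenius norm $O(N)$:

- The first has rank $M$ and norm at most one.
- The second is bounded by $\sum_n\|\tilde X_n\|_F^2\le CN$.
- Since $|A_{nl}|\le1$, the third is bounded by $\|\sum_nP|\tilde X_n|P\|_F^2\le CN$.
- The fourth has rank two and norm at most $C\|a\|$.
- The fifth is bounded by $C\sum_{\tau N<j\le N/2}\cot^2(\pi j/N)\le CN$.

By (13), $H^{-1}\mathcal E$ has Frobenius norm $O(\sqrt N)$ with respect to $\|\cdot\|_+$.

Next let $\Gamma=J^*H^{-1}J$. For a unit $\varphi\in\mathcal V_\tau$ orthogonal to $\mathbf 1$, put $\psi=L^{1/2}D\varphi$. Formula (12) and $\Omega\succeq FLF^T$ give
$$(\varphi\otimes e)^*H^{-1}(\varphi\otimes e)\ge\mathrm{dist}(\psi,\mathrm{ran}\,L^{1/2}F^T)^2-\epsilon\ge c.$$
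So $c\preceq\Gamma\preceq C$. The map
$$x\mapsto\big(\Gamma^{-1/2}J^*x,\ x-H^{-1}J\Gamma^{-1}J^*x\big)$$
is therefore bounded with bounded inverse, when $x$ and the second component, which ranges over $\ker J^*$, carry the norm $\|\cdot\|_+$. It conjugates $H^{-1}J\Theta J^*$ to the anti-Hermitian matrix $\Gamma^{1/2}\Theta\Gamma^{1/2}\oplus0$. Ordered by decreasing modulus, the eigenvalues of this matrix satisfy $|\lambda_j^0|\asymp N/j$ for $j\le\tau N$.

Kahan's theorem [20] states that after an arbitrary perturbation $E$ of a Hermitian matrix, the old and new eigenvalues can be matched with total squared distance at most $2\|E\|_F^2$. Hence the eigenvalues of $H^{-1}\mathbb U$ can be ordered so that
$$\sum_j|\lambda_j-\lambda_j^0|^2\le CN.$$
In particular $|\lambda_1|\asymp N$. For small fixed $\eta$, some $j\in[\eta N,2\eta N]$ has $|\lambda_j-\lambda_j^0|\le C\eta^{-1/2}$, and then $|\lambda_j|\asymp1/\eta$. ∎

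*Proof of the first and third parts of Theorem 1.* The first eigenvalue of Lemma 3, inserted in (9), gives $r\ge1-C/N^2$. If $\Lambda>1$, take $\eta<(\Lambda-1)/2$ in Lemma 2. The second eigenvalue then has $|\zeta|\ge1+c$.

We check that the initial condition $x=0$ excites this eigenvalue. The fixed point is $x^\star=H^{-1}\mathbb Jy$. By transposition there is $x'\neq0$ with $Hx'=w\mathbb U^Tx'$, and $(Hx')^T$ is a left eigenvector of $\mathcal T$. The vector $x'$ is an eigenvector of the sweep in reverse order. Lemma 2, applied to the reversed columns, gives $\sum_nx_n'\neq0$. Hence $(Hx')^Tx^\star=y^T\sum_nx_n'$ is non-zero for almost every $y$.

For such $y$, some polynomial in $\mathcal T$ maps $x^\star$ to an eigenvector for $\zeta$. Its $h$-component is non-zero by Lemma 2. A fixed linear combination of consecutive errors $h^{t+j}-h^\star$ thus equals $\zeta^t$ times a non-zero vector. ∎

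## V. Convergence below the threshold

We now assume $\alpha<\delta$ and exclude all other instabilities. The key step is a scalar self-consistency equation. The quantity $\Xi$ below plays the role of the de Almeida–Thouless parameter at a given frequency.

**Lemma 4.** *Let $\kappa$ range over a compact subset of $(0,\delta)$ and put $k=\kappa\theta$. Let $\beta=\beta_1+i\beta_2$ have modulus one, with $\beta_1\ge0$ and $\beta_2$ bounded below by a positive constant. Let $\mathsf m$ be a finitely supported positive measure on $[-1,1]$ of mass at most $\kappa\delta$. Then*
$$\frac\delta p=\beta-k\bar\beta+q\int\frac{d\mathsf m(t)}{1-qt},\qquad q=\bar\beta-p,\tag{14}$$
*has a solution $p=p_1-ip_2$ such that, uniformly,*
$$p_2\ge c,\qquad|p|\le C,\qquad\Xi:=\int\frac{d\mathsf m(t)}{|1-qt|^2}\le1-c.$$

*Proof.* Put $g=\sqrt{\kappa\delta}<\delta$. Consider a solution with $p_2>0$ and $\Xi\le1$. Let $t_0\in[-1,1]$ be the mean of $t$ with weights $|1-qt|^{-2}d\mathsf m$. Equation (14) and Jensen's inequality give
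$$\delta/p=\beta-k\bar\beta+\Xi\,(q-|q|^2t_0),\qquad\Xi\,|1-qt_0|^2\le g^2.\tag{15}$$
In particular
$$\mathrm{Im}(\delta/p)=k\beta_2+\chi,\qquad\chi:=(1-\Xi)\beta_2+\Xi p_2>0.\tag{16}$$
This bounds $|p|$ from above. Then (15) bounds $|p|$ from below, and (16) gives $p_2\ge c$.

We claim that (15) has no solution with $p_2>0$ and $\Xi=1$. Suppose it does, and put
$$\sigma=\delta/|p|^2,\qquad q_1=\beta_1-p_1,\qquad a=2q_1-|q|^2t_0.$$
The equation in (15) becomes
$$(\sigma-1)p_2=k\beta_2,\qquad(\sigma-1)p_1+k\beta_1=a,\tag{17}$$
so $\sigma>1$. The inequality in (15) gives $at_0\ge1-g^2$ and $q_1t_0\ge1-g$. Thus $a$, $q_1$ and $t_0$ have the same sign. If $q_1<0$ then $p_1>0$, and (17) gives $a>0$. So all three are positive, and
$$q_1\ge1-g,\qquad1-g^2\le a\le2q_1-q_1^2t_0\le(1+g)q_1.$$

Since $g^2+k=\kappa$, it follows that $(\sigma-1)p_1\ge1-\kappa\ge k$. Hence $p_1>0$, and $p_2\le\beta_2p_1$ by (17). The ratio $\lambda=p_1/\beta_1=1-q_1/\beta_1$ lies in $(0,g]$, and $|p|\le\lambda$. Dividing the second equation of (17) by $\beta_1$, we find
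$$\delta/\lambda\le\sigma\lambda\le1-k+g(1-\lambda).$$
The function $\delta/\lambda+g\lambda$ decreases on $(0,g]$, so $\delta/g+g^2\le1-k+g$. This says that $(\delta/g-1)(1-\kappa)\le0$, a contradiction.

By compactness, (15) has no solution with $p_2>0$ and $\Xi\in[1-c,1]$. Now multiply $\mathsf m$ by a factor that increases from 0 to 1. At zero we have $p=\delta/(\beta-k\bar\beta)$. The corresponding $q$ is non-real or lies in $[0,1)$, so no denominator vanishes.

Write (14) as a fixed-point equation for $p$. At a solution, the derivative of the map has modulus at most $\Xi|p|^2/\delta=\Xi p_2/(k\beta_2+\chi)<1$. The implicit function theorem continues the solution. The bounds above keep it in a compact set, away from the poles, and prevent $\Xi$ from reaching $1-c$. ∎

**Lemma 5.** *Let $\alpha<\delta$ and $b_0,w_0>0$. W.h.p., for no $b\ge b_0$ is there an eigenvalue with $|\zeta|=1$ and $|w|\ge w_0$.*

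*Proof.* By conjugation we may write $\zeta=\beta^2$, with $\beta$ as in Lemma 4.

*a) Reduction to an $N\times N$ matrix.* The matrix
$$E=\epsilon\beta K=\epsilon(\beta T+\bar\beta T^T)$$
is Hermitian, with $\|E\|\le1$, $\mathrm{Tr}\,E=0$ and $\mathrm{Tr}\,E^2=bb_1$. Also $K=w(I-S)^{-1}-I$, where $S$ is the unitary shift $(Sf)_n=f_{n-1}$ with $f_0=f_N/\zeta$. The eigenvalues of $S$ are the $N$th roots of $1/\zeta$, so $\mathrm{Tr}|E|\le C\log N$. Its eigenvectors have entries of equal modulus, so every function of $S$ has constant diagonal.

The inverse of $I-\epsilon K=I-\bar\beta E$ has norm at most $1/\beta_2$. Define
$$\hat K=K(I-\epsilon K)^{-1},\qquad\mathcal P=I+kK+b\,\hat K\circ G^TG.$$
Expanding $\hat K$ in eigenvectors gives $\|\hat K\circ G^TG\|\le C\log N$.

For an eigenvector of $\mathcal T$, the two components of (5) give
$$\xi=-(\hat K\circ G^TG)h,\qquad s=-dK\tilde h,\qquad\tilde h=(Dh-\epsilon s)/d.$$
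If $h=0$, then $u=0$ and $s=0$, so we may take $\|h\|=1$. By (7), $\|s\|\le C\log N$ and $\|\tilde h-h\|\le CN^{-1/3}$. Since $k=bd^2$, (7) also gives $\|\mathcal P\tilde h\|\le CN^{-1/3}\log N$.

It therefore suffices to prove $\|\mathcal P^{-1}\|\le C\log N$ uniformly in $(b,\beta)$. The Lipschitz constant of $\mathcal P$ in these parameters is polynomial in $N$. So we may fix them, provided the failure probability is smaller than any power of $1/N$.

*b) Linearization.* Let $\Sigma=\mathrm{sgn}\,E$, with $\mathrm{sgn}\,0=1$. Define $\mathcal G:\mathbb C^N\to\mathbb C^N\otimes e^\perp$ by
$$\mathcal Gh=\sqrt N\,(|E|^{1/2}\otimes I)(G_nh_n)_n.$$
Then $\beta\mathcal P$ is the Schur complement of the lower block in
$$\mathbb X=\begin{pmatrix}\beta+kE/\epsilon&\mathcal G^*\\\mathcal G&-\Sigma(I-\bar\beta E)\otimes I\end{pmatrix}.$$
Let $\mathbb X_0$ be the mean of $\mathbb X$, and let $\mathcal S(V)$ be the mean of $(\mathbb X-\mathbb X_0)V(\mathbb X-\mathbb X_0)$. Put $\alpha_1=(M-1)/N$. For functions $V_1,V_2$ of $S$,
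$$\mathcal S\big(V_1\oplus(V_2\otimes I)\big)=\delta\alpha_1\mathrm{Tr}(|E|V_2)\,I\ \oplus\ \delta(V_1)_{11}\,|E|\otimes I.\tag{18}$$
By (18) and $\|\mathcal G\|_F^2\le\mathrm{Tr}|E|\,\|W\|_F^2$, the Hermitian dilation of $\mathbb X$ satisfies (8). It is thus enough to prove $\|\mathbb X_{\rm free}^{-1}\|\le C\log N$.

*c) The free model.* Let $\mathsf m$ give mass $\delta\alpha_1t^2$ to each eigenvalue $t$ of $E$, counted with multiplicity. Its total mass is $\delta\alpha_1bb_1\le\kappa\delta$. Take $p$ and $q$ from Lemma 4, and put $\mathcal R=R_1\oplus(R_2\otimes I)$ with
$$R_1=(\delta/p+k\bar\beta+kE/\epsilon)^{-1},\qquad R_2=-\Sigma(I-qE)^{-1}.$$
By (16), $\mathrm{Im}\,R_1^{-1}=\chi I\succeq c$, so $R_1$ is bounded. So is $R_2$, because $\Xi\le1$ bounds $|t/(1-qt)|$ at each eigenvalue $t$.

Using $\bar\beta+E/\epsilon=2i\beta_2S(I-S)^{-1}$, we have
$$R_1=\frac p\delta(I-S)(I-\lambda S)^{-1},\qquad\lambda=1-\frac{2ik\beta_2p}\delta.$$
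Here $|\lambda|^2=1-4k\beta_2\chi|p|^2/\delta^2\le1-c$. The diagonal of $S^j$ vanishes unless $N$ divides $j$, so $\delta(R_1)_{11}=p+O(e^{-cN})$. Equations (14) and (18), with $\mathrm{Tr}\,E=0$, now give
$$\mathbb X_0=\mathcal R^{-1}+\mathcal S(\mathcal R)+O(e^{-cN}).$$

We use the standard Fock-space factorization, as in [21]. Realize the semicircular variables as $l_j+l_j^*$, where the $l_j$ are isometries with orthogonal ranges. Then $\mathbb X_{\rm free}=\mathbb X_0+\mathcal L+\mathcal L^*$, where $\mathcal L^*V\mathcal L=\mathcal S(V)$ for every matrix $V$. Hence
$$\mathbb X_{\rm free}=(I+\mathcal L^*\mathcal R)\,\mathcal R^{-1}(I+\mathcal R\mathcal L)+O(e^{-cN}).\tag{19}$$
We have $\|(\mathcal R\mathcal L)^j\|^2=\|\Psi^j(I)\|$, where $\Psi(V)=\mathcal S(\mathcal R^*V\mathcal R)$. By (18), $\Psi(I)$ has the form $c_1I\oplus c_2|E|\otimes I$ with $0\le c_1,c_2\le C\log N$. On matrices of this form, $\Psi^2$ is multiplication by $\Xi\,\delta(R_1^*R_1)_{11}$. Since $R_1^*R_1=-\mathrm{Im}\,R_1/\chi$, this factor equals
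$$\frac{\Xi p_2}{\Xi p_2+(1-\Xi)\beta_2}+o(1)\le1-c.$$
The Neumann series gives $\|(I+\mathcal R\mathcal L)^{-1}\|\le C\sqrt{\log N}$. The same argument with $\mathcal R^*$ treats the first factor of (19). Thus $\|\mathbb X_{\rm free}^{-1}\|\le C\log N$. ∎

*Proof of the second part of Theorem 1.* The map $\mathcal T$ is continuous in $b$ and vanishes at $b=0$. It suffices to show that it has no eigenvalue on the unit circle for any $b\le N/(N-1)$. The point $\zeta=1$ is excluded by (12).

For any other eigenvalue of modulus one, (6) gives $\|h\|^2=b^2N^{-1}\sum_n\|z_n\|^2$. If $b\le1/2$, then (5) gives $\max_n\|u_n\|\le2\|G\|\|h\|$. By (7) it follows that
$$\frac{b^2}N\sum_n\|z_n\|^2\le C(b^2+1/N)\|h\|^2.$$
This forces $x=0$ when $b$ is below some constant $b_0$.

For $b\ge b_0$ we have $\Lambda(\Delta_b)\le\alpha/\delta<1$ by (4). Lemma 2 excludes $|w|\le w_0$, and Lemma 5 excludes the rest of the circle. ∎

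## VI. Comparing cyclic to random order

For comparison we check that the random update of [3] has neither defect on the same binary matrices. Write $\hat z_i=X_i^{-1}x_i$ and $h_i=bF_i^T\hat z_i$, and set
$$\mathcal Q=\frac1N\sum_i\|\hat z_i\|^2,\qquad\mathcal D(x)=\|h\|^2+\|Z\|^2+\mathcal Q.$$

**Proposition 2.** *In the binary ensemble, for all fixed $\alpha,\theta,\Delta$, the following holds w.h.p. After $tN$ updates at independent uniform indices, the mean of $\mathcal D(x-x^\star)$ is at most $Ce^{-ct}$ times its initial value.*

*Proof.* We may take $y=0$. Put $\kappa_1=\kappa-\epsilon$ and $\sigma=-\epsilon\sum_i\hat z_i$, so that $Z=Fh+\sigma$. Updating $i$ adds $g_i$ to $h_i$ and $\omega_i=\epsilon(\hat z_i-x_i+Z)$ to $\sigma$, where
$$g=-(1-\kappa_1)h-bF^TZ,\qquad p:=\sum_i\omega_i=b_1Z-\sigma.$$
The mean flow $\dot h=g$, $\dot\sigma=p$ satisfies $\ddot\sigma+Q_1\dot\sigma+Q_0\sigma=0$, with
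$$Q_1=2-\kappa_1-b_1+bFF^T,\qquad Q_0=(1-\kappa_1)(1-b_1)+bFF^T.$$
Both matrices are positive definite, so $\sigma$, $Z$ and then $h$ tend to zero along the flow.

Fix $1<\lambda<1/\alpha$ and define the quadratic form
$$\Phi(h,\sigma)=(1-\kappa_1)\|h\|^2+b\|Z\|^2-\tfrac b{b_1}\|\sigma\|^2+\lambda\big(p^TQ_1^{-1}p+\sigma^TQ_0Q_1^{-1}\sigma\big).$$
Along the flow, $\dot\Phi=-2\|g\|^2-2(\lambda-b/b_1)\|p\|^2$.

Let $\mathcal D_0=\|h\|^2+\|Z\|^2+\|\sigma\|^2$, so that $|\Phi|\le C\mathcal D_0$. We have
$$(1-\kappa_1)\|h\|^2\le-h^Tg-bZ^Tp,\qquad c\|Z\|\le\|F^TZ\|\le C(\|h\|+\|g\|).$$
These inequalities bound both $\mathcal D_0$ and $|\dot{\mathcal D}_0|$ by $C(\|g\|^2+\|p\|^2)$. For small $c$, the form $\Phi-c\mathcal D_0$ therefore decreases to zero along the flow. Thus $\Phi\asymp\mathcal D_0$.

Let $\mathsf e_i$ be the $i$th coordinate vector. In one random update, $N$ times the mean change of $\Phi$ is $\dot\Phi+\sum_i\Phi(g_i\mathsf e_i,\omega_i)$. Jensen's inequality for the concave function $x/(2-\kappa_1-b_1+x)$ of $bF^TF$ gives $F_i^TQ_1^{-1}F_i\le\alpha$. Hence
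$$\Phi(\mathsf e_i,0)\le1+\epsilon+\lambda\alpha<2-c.$$
Also $\sum_i\|\omega_i\|^2\le C(\mathcal D_0+\mathcal Q)/N$. So $N$ times the mean change of $\Phi$ is at most $-c\mathcal D_0+CN^{-1/2}\mathcal Q$.

The corresponding quantity for $\mathcal Q$ is $N^{-1}\sum_i\|x_i-Z\|^2-\mathcal Q\le C\mathcal D_0-\mathcal Q/2$. For small fixed $\eta$, the form $\Phi+\eta\mathcal Q\asymp\mathcal D$ therefore contracts in the mean by $1-c/N$ at each update. ∎

## VII. Conclusions

When the mean of the matrix entries is comparable to their standard deviation, updating the variables one at a time is not enough. In a fixed order, errors that vary slowly along the sweep are almost neutral. The reaction term of belief propagation feeds these modes, and without noise it overcomes their damping exactly at $\theta=1-\alpha$. Below this value no other mode is unstable. On binary matrices, a random order removes both the divergence and the slowdown.

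Our results concern the Gaussian prior, with the variances at their fixed point. They apply to r-BP itself for binary matrices, and to its scalar-variance form for the other ensembles. Convergence in the range $\theta\ge1-\alpha$, $\Lambda(\Delta)\le1$ is not decided here, although the $N^2$ slowdown holds there too. Without noise this range is the single point $\theta_c$. The threshold for sparse priors, where the sweep is non-linear, remains open.
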